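# Sharp Safety Guarantees for Energy Shields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy shield keeps a stream of binary decisions fair by overriding decisions at random, more often as the running average moves away from a pivot. Cano, Henzinger, and Kueffner bound the probability that the average is off its limit by more than $\varepsilon$ at time $t$ by $2e^{-t\varepsilon^2/32}$. We replace this by a bound that holds **at every time** and has the **optimal exponent for every shield**. The exponent depends on the whole energy function, and the constant in front is explicit. Under regularity conditions we also determine the violation probability up to a factor $1+o(1)$. For the standard energy functions, its prefactor has order $t^{-1/2}$ if the decision maker is biased, but order $(t\log t)^{-1/2}$ if the decision maker already sits at the pivot. This determines the shortest valid burn-in up to an additive constant. The upper bound extends to adversarially changing decision makers. For one shield from the original experiments, the certified burn-in drops from more than 42,000 decisions to 161.

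## 1 Introduction

A system that makes decisions one after another can be fair in the limit and still be unfair for a long initial stretch. Fairness shields [3] address this by overriding some decisions at runtime. The *energy shields* of Cano, Henzinger, and Kueffner [4] do so at random, and come with a safety guarantee: after a burn-in, the running average stays in a target interval with high probability. The usefulness of this guarantee depends on how short a burn-in one can certify.

**Example 1.1.** A platform shows one of two ads to each visitor, each with probability $1/2$. When the first ad has received a share $x$ of the past slots, a shield overrides a choice of the leading ad with probability $\zeta(x)=1-e^{-128(x-1/2)^2}$. This is one of the shields simulated in [4]. We want the share to stay in $[0.4,0.6]$ from some time on, with probability $0.99$. The bounds of [4] certify this only after more than 42,000 visitors.

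*Generic vs. shield-specific exponents.* Let $M_t$ be the shielded average and $\mu^*$ its limit. The main result of [4, Thm. 5.2] concerns a target $[L,U]$ that contains the decision probability and the pivot. For $t\ge 4/\min(|L-\mu^*|,|U-\mu^*|)$ it gives
$$
\mathbb P[M_t\notin[L,U]]\le e^{-Kt|L-\mu^*|^2}+e^{-Kt|U-\mu^*|^2},\qquad K=1/32. \tag{1}
$$
This bound sees the shield only through $\mu^*$. Whatever the value of $K$, it cannot distinguish the shield of Example 1.1 from no shield at all.

*Limit vs. finite-time statements.* Large deviation theory for urns describes the limit of $t^{-1}\log\mathbb P[M_t\notin[L,U]]$ [6]. It leaves an unspecified factor $e^{o(t)}$, so it certifies no particular burn-in. We show that an explicit constant can replace this factor.

*Contributions.* Our main contribution is a **finite-time tail bound with the exact exponent** (Theorem 5.1). It needs no burn-in and holds for every energy function. We complement it with **lower bounds** (Theorem 5.5) and **exact asymptotics** (Theorem 5.6). From these we obtain the **optimal burn-in** (Corollary 6.1). We also give a bound with optimal exponents for **changing decision makers** (Theorem 7.1). Complete proofs are in the appendix.

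## 2 Related Work

Deterministic fairness shields were introduced in [3]. The model studied here, the violation measures, and the synthesis problem are those of [4].

The shielded process is an urn in the sense of Hill, Lane, and Sudderth [10], with a non-increasing urn function. Wei's biased coin design [14] is another such urn. Franchini [6] proved a large deviation principle for general urn functions, and studied its rate further in [7, 8]. Our Eq. (3) is his equation for the rate. The tilted probability $q$ and its differential equation appear in [8], and he proves convexity of the rate under injectivity assumptions. We therefore claim no novelty for the exponent itself, and the first assertion of Theorem 5.5 is in substance a case of his principle. His results are on the logarithmic scale. Shi, Yu, and Miao [12] prove exponential inequalities for nonlinear urns, for large times and with an unspecified exponent.

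Sharper results are known for *affine* urn functions, where generating functions are explicit. Bercu, Bonnefont, and Richou [2] obtain concentration inequalities with the exact rate, and asymptotics in the style of Bahadur and Ranga Rao [1], for descents of permutations. This is the urn function $1-x$. González Rangel [9] finds the asymptotics of the Laplace transform of the elephant random walk. The urn function of an energy shield is never affine. To our knowledge, Theorems 5.1 and 5.6 are new for nonlinear urn functions, as is the $(t\log t)^{-1/2}$ regime.

Our starting point, Lemma 5.2, is an instance of Siegmund duality [13]. A related time reversal links Friedman's urn to the OK Corral process [11]. The approximate solutions behind Theorem 5.6 follow the classical WKB ansatz.

## 3 Setting

*Decision process.* A decision maker proposes independent decisions $X_t\sim\mathrm{Bernoulli}(p)$. A shield may flip each of them, and releases $Z_t\in\{0,1\}$. We write $N_t=Z_1+\dots+Z_t$ and $M_t=N_t/t$.

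*Fairness.* A *running target* is an interval $\mathcal S=[L,U]$. As in [4], violations from time $T$ on are measured by
$$
\mathcal P_{\mathcal S}(M_{T:\infty})=\mathbb P[\exists t\ge T: M_t\notin\mathcal S],\qquad
\mathcal E_{\mathcal S}(M_{T:\infty})=\sum_{t\ge T}\mathbb P[M_t\notin\mathcal S].
$$

*Problem definition.* We want to determine $\mathbb P[M_t\notin\mathcal S]$ and, for $\delta\in(0,1)$, the *optimal burn-in*
$$
\tau^*(\delta)=\min\{T\ge1:\mathcal P_{\mathcal S}(M_{T:\infty})\le\delta\}.
$$
We use the notation $\operatorname{logit}x=\log\frac{x}{1-x}$ and $\operatorname{kl}(x,z)=x\log\frac xz+(1-x)\log\frac{1-x}{1-z}$.

## 4 Energy-based Shields

*Energy function.* We first recall the definition from [4].

**Definition 4.1.** An *energy function* with pivot $\kappa$ is a $C^1$ function $\zeta:[0,1]\to[0,1]$ that is non-increasing on $[0,\kappa]$, non-decreasing on $[\kappa,1]$, positive at $0$ and $1$, and satisfies $\zeta(\kappa)=\zeta'(\kappa)=0$.

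The standard examples are the polynomial functions $\theta_1|x-\kappa|^{\theta_2}$ and the exponential functions $\theta_1(1-e^{-\theta_2(x-\kappa)^2})$.

*Energy shield.* With probability $\zeta(M_t)$, the shield flips a proposed $0$ if $M_t\le\kappa$, and a proposed $1$ if $M_t>\kappa$. So for $t\ge1$, given the history, $Z_{t+1}=1$ with probability $f(M_t)$, where
$$
f(x)=\begin{cases}p+(1-p)\zeta(x)&\text{if }x\le\kappa,\\ p(1-\zeta(x))&\text{if }x>\kappa.\end{cases}\tag{2}
$$
The function $f$ is $C^1$ and non-increasing, with $f(0)>0$ and $f(1)<1$. Hence it has a unique fixpoint $\mu^*\in(0,1)$. The set
$$
\mathcal R=\{x\in(0,1):0<f(x)<1\}
$$
is an open interval around $\mu^*$. It equals $(0,1)$ if $0<p<1$ and $\zeta<1$ on $(0,1)$.

*Exponent.* The following function measures how hard it is to reach a given level.

**Definition 4.2.** The *exponent* of the shield is the $C^1$ function $I$ on $\mathcal R$ with $I(\mu^*)=0$ and
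$$
f(x)\,e^{I(x)+(1-x)I'(x)}+(1-f(x))\,e^{I(x)-xI'(x)}=1, \tag{3}
$$
such that the first summand, denoted $q(x)$, satisfies $(q(x)-x)(x-\mu^*)\ge0$.

Intuitively, $q(x)$ is the rate at which ones are released on the likeliest way through level $x$.

**Lemma 4.3.** *The exponent exists, is unique, and is convex, with $I'(\mu^*)=0$. The function $q$ is non-decreasing, and*
$$
\operatorname{kl}(x,\mu^*)+\int_{\mu^*}^x\big(\operatorname{logit}\mu^*-\operatorname{logit}f(z)\big)\,dz\ \le\ I(x)\ \le\ \operatorname{kl}(x,f(x)). \tag{4}
$$
*If $f'$ is Lipschitz, then $q$ and $I'$ are locally Lipschitz on $\mathcal R$.*

The first term in (4) is the exponent of an unshielded coin of bias $\mu^*$, and is at least $2(x-\mu^*)^2$. The integral is non-negative and accounts for the push of the shield.

## 5 Short-term: Safety Guarantees

Exchanging zeros and ones replaces $f(x)$ by $1-f(1-x)$ and $I(x)$ by $I(1-x)$. Every statement about the upper end $U$ therefore has a mirror image for $L$.

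### 5.1 Upper-bounds

Our main result says that the exponent governs the violation probability from the first decision on.

**Theorem 5.1.** *Let $\mathcal S=[L,U]$ with $L,U\in\mathcal R$ and $L<\mu^*<U$. Then for every $t\ge1$,*
$$
\mathbb P[M_t\notin\mathcal S]\ \le\ \frac{e^{-tI(L)}}{1-f(L)}+\frac{e^{-tI(U)}}{f(U)}. \tag{5}
$$

*Proof intuition.* We work with the shifted tails $H(t,a)=\mathbb P[N_{t+1}>a]$ and the operator
$$
(\mathcal Tg)(t,a)=f(a/t)\,g(t-1,a-1)+(1-f(a/t))\,g(t-1,a).
$$

**Lemma 5.2.** *$H(t,a)=(\mathcal TH)(t,a)$ for all integers $t\ge1$ and $0\le a\le t$.*

Eq. (3) says that $e^{-tI(a/t)}$ solves this recursion to first order. Because $I$ is convex, the remaining error always has the favorable sign. Induction then gives a bound with no prefactor.

**Lemma 5.3.** *If $t\ge1$ and $\mu^*\le a/t\in\mathcal R$, then $H(t,a)\le e^{-tI(a/t)}$.*

*Property bounds.* Summing (5) controls both violation measures. Discarding the shape of the shield recovers (1) with a constant 36 times larger.

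**Corollary 5.4.** *(i) In the setting of Theorem 5.1, let $I_*=\min(I(L),I(U))$ and*
$$
\Gamma=\frac1{(1-f(L))(1-e^{-I(L)})}+\frac1{f(U)(1-e^{-I(U)})}.
$$
*Then $\mathcal P_{\mathcal S}(M_{T:\infty})\le\mathcal E_{\mathcal S}(M_{T:\infty})\le\Gamma e^{-TI_*}$ for all $T\ge1$.*

*(ii) For all $0\le L<\mu^*<U\le1$ and $t\ge4/\min(\mu^*-L,U-\mu^*)$, Eq. (1) holds with $K=9/8$.*

### 5.2 Lower-bounds

There is no shield and no target for which an exponent in (5) can be increased.

**Theorem 5.5.** *Let $\mu^*<U\in\mathcal R$. Then $\mathbb P[M_t>U]\ge e^{-tI(U)-o(t)}$. If $f'$ is Lipschitz, there is a constant $C$ such that $\mathbb P[M_t>U]\ge t^{-C}e^{-tI(U)}$ for all large $t$.*

Note that $f'$ is Lipschitz whenever $\zeta'$ is. This covers the exponential family and the polynomial family with $\theta_2\ge2$.

### 5.3 Exact Asymptotics

We now identify the remaining polynomial factor. Put
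$$
c=-f'(\mu^*),\qquad \sigma^2=\mu^*(1-\mu^*),\qquad \ell=\frac{-f'}{f(1-f)}\ge0,
$$
and let $\{\cdot\}$ denote the fractional part.

**Theorem 5.6.** *Let $\mu^*<U\in\mathcal R$. Assume that $f'$ is Lipschitz, that $q(x)>x$ on $(\mu^*,U]$, and that one of the following holds.*

- *(a) $c>0$. In this case put $n_t=2+1/c$.*
- *(b) $c=0$, and $f$ is $C^3$ on some interval $[\mu^*,\mu^*+\varepsilon_0]$, with right derivative $f''(\mu^*)<0$. In this case put $n_t=\log t$.*

*Then, as $t\to\infty$,*
$$
\mathbb P[M_t>U]=(1+o(1))\,\frac{1-q(U)}{1-f(U)}\;e^{\{tU\}I'(U)}\;\frac{\sigma A(U)}{\sqrt{2\pi t\,n_t}}\;e^{-tI(U)}, \tag{6}
$$
*where*
$$
A(x)=\frac{1}{\sqrt{(x-\mu^*)(q(x)-x)}}\exp\left(-\frac12\int_{\mu^*}^x\Big[\frac{q'(z)}{z-f(z)}-\frac1{z-\mu^*}+(q(z)-f(z))\ell(z)\Big]dz\right).
$$

The hypothesis $q(x)>x$ can often be read off the energy function.

**Lemma 5.7.** *Let $\mu^*<x\in\mathcal R$. Then $q(x)>x$ if $f'(x)<0$. The same holds at $x=\kappa$ if the left second derivative exists and satisfies*
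$$
|f''(\kappa-)|\,(\kappa-p)\,\kappa(1-\kappa)>p(1-p)/4 .
$$

**Example 5.8.** Take $0<p<1$ and a quadratic or exponential energy function, so that $f'$ vanishes only at $\kappa$. If $p\ne\kappa$, we are in case (a) and the prefactor has order $t^{-1/2}$. The hypothesis on $q$ needs checking only at $\kappa$, and only if $\kappa\in(\mu^*,U]$. If $p=\kappa$, as in Example 1.1, then $\mu^*=\kappa$ and all hypotheses of case (b) hold. The prefactor then has order $(t\log t)^{-1/2}$.

## 6 Shield Synthesis

The synthesis procedure of [4] computes violation measures by dynamic programming up to a horizon $T$, using $\Theta(T^2)$ states. It bounds the remainder by summing (1). Corollary 5.4(i) can be used instead, and the resulting horizon is asymptotically the shortest possible.

**Corollary 6.1.** *In the setting of Theorem 5.1,*
$$
\tau^*(\delta)\le\big\lceil I_*^{-1}\log(\Gamma/\delta)\big\rceil,\qquad\text{and}\qquad \tau^*(\delta)\sim I_*^{-1}\log(1/\delta)\quad\text{as }\delta\to0 .
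$$
*If Theorem 5.6 applies at $U$ and its mirror image applies at $L$, then*
$$
I_*\tau^*(\delta)=\begin{cases}\log\frac1\delta-\frac12\log\log\frac1\delta+O(1)&\text{in case (a)},\\[2pt] \log\frac1\delta-\frac12\log\log\frac1\delta-\frac12\log\log\log\frac1\delta+O(1)&\text{in case (b)}.\end{cases}
$$

**Example 6.2 (Ex. 1.1 cont.).** For $y\ge0$ we have $f(\frac12+y)=\frac12e^{-128y^2}$, so $-\operatorname{logit}f(\frac12+y)\ge128y^2$. By (4) and symmetry,
$$
I_*\ge 2(0.1)^2+\tfrac{128}{3}(0.1)^3>0.0626 .
$$
This is more than 200 times the exponent $1/3200$ in (1). Since $1/f(0.6)<7.2$, we get $\Gamma<238$ and $\tau^*(0.01)\le161$. Summing (1) requires $T\ge3200\log(640000)>42000$.

## 7 Generalizations

*The decision probability changes and is unknown.* Suppose that the conditional probability of $X_{t+1}=1$ given the history always lies in $[p_-,p_+]$. It may be chosen by an adversary. Let $f_\pm$, $\mu^*_\pm$, $\mathcal R_\pm$, and $I_\pm$ be the objects of Section 4 for $p=p_\pm$.

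**Theorem 7.1.** *Let $\mu^*_->L\in\mathcal R_-$ and $\mu^*_+<U\in\mathcal R_+$. For every such decision maker and every $t\ge1$,*
$$
\mathbb P[M_t\notin[L,U]]\le\frac{e^{-tI_-(L)}}{1-f_-(L)}+\frac{e^{-tI_+(U)}}{f_+(U)} .
$$
*Neither exponent can be increased.*

For $[p_-,p_+]=[0,1]$, the fixpoints solve $\zeta(\mu^*_-)=\mu^*_-$ and $\zeta(\mu^*_+)=1-\mu^*_+$. In [4, Sec. 9] these points bound the limit points of $M_t$, with no finite-time guarantee.

*Other urns.* The proofs of Theorems 5.1, 5.5, and 5.6 do not use the form (2). They apply to any non-increasing $C^1$ function $f:[0,1]\to[0,1]$ with a fixpoint in $(0,1)$, and to any law of $Z_1$. In particular, Theorem 5.6(a) covers the elephant random walk with memory parameter below $1/2$. Sharp large deviations for that walk are mentioned as open in [9].

## 8 Discussion

*The logarithm.* Heuristically, the likeliest route to a violation at time $t$ follows $dx/d\log s=q(x)-x$. In case (a), its distance from $\mu^*$ at time $s\ll t$ has order $(s/t)^c$. In case (b) the shield is nearly idle around $\mu^*$, and the distance has order $1/\log(t/s)$. A late violation then starts to build up very early, which is the source of the extra factor.

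*Scope.* If $f(U)=0$, then $U\notin\mathcal R$. Corollary 5.4(ii) still applies, and so does Theorem 5.1 with any smaller level in $\mathcal R$. If $q$ touches the diagonal in $(\mu^*,U]$, Theorems 5.1 and 5.5 remain valid, but we do not identify the prefactor. We do not treat the two-group setting of [4], whose state is not a single count.

## 9 Conclusion

The large deviation exponent of an energy shield is a valid safety guarantee at every finite time, with an explicit constant. No larger exponent is possible. For regular shields, the violation probability is now known up to a factor $1+o(1)$, and the optimal burn-in up to an additive constant. The corresponding questions for several groups remain open.

## References

[1] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31 (1960), 1015–1027.

[2] B. Bercu, M. Bonnefont, and A. Richou. Sharp large deviations and concentration inequalities for the number of descents in a random permutation. arXiv:2210.10382.

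[3] F. Cano, T. A. Henzinger, B. Könighofer, K. Kueffner, and K. Mallik. Fairness shields: Safeguarding against biased decision makers. *AAAI* 2025, 15659–15668.

[4] F. Cano, T. A. Henzinger, and K. Kueffner. Energy shields for fairness. *FAccT* 2026. arXiv:2605.24926.

[5] V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39 (1968), 1327–1332.

[6] S. Franchini. Large deviations for generalized Polya urns with arbitrary urn function. *Stochastic Process. Appl.* 127 (2017), 3372–3411.

[7] S. Franchini. Large deviations for generalized Pólya urns with nonbinary increments. arXiv:2506.22234.

[8] S. Franchini. Cumulant generating function of the Hill–Lane–Sudderth urn model. arXiv:2611.23778.

[9] J. E. González Rangel. Asymptotics for the Laplace transform of the elephant random walk via Schwarz–Christoffel mappings. arXiv:2607.15125.

[10] B. M. Hill, D. Lane, and W. Sudderth. A strong law for some generalized urn processes. *Ann. Probab.* 8 (1980), 214–226.

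[11] J. F. C. Kingman and S. E. Volkov. Solution to the OK Corral model via decoupling of Friedman's urn. *J. Theoret. Probab.* 16 (2003), 267–276.

[12] J. Shi, Z. Yu, and Y. Miao. Large deviation inequalities for the nonlinear unbalanced urn model. arXiv:2409.07800.

[13] D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4 (1976), 914–924.

[14] L. J. Wei. The adaptive biased coin design for sequential experiments. *Ann. Statist.* 6 (1978), 92–100.

## A Detailed Proofs

Throughout, $d(x)=q(x)-x$ and $k(x)=\operatorname{kl}(x,f(x))$. We omit the argument $x$ where possible.

### A.1 The exponent

**Proof of Lemma 4.3.** By symmetry we work on $\mathcal R\cap[\mu^*,1)$, where $f\le x$. We will see that $q(\mu^*)=\mu^*$ and $I'(\mu^*)=0$, so the two halves fit together.

*Existence and uniqueness.* Eq. (3) with first summand $q$ says that $I+(1-x)I'=\log\frac qf$ and $I-xI'=\log\frac{1-q}{1-f}$. Equivalently,
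$$
I'=\operatorname{logit}q-\operatorname{logit}f,\qquad I=k-\operatorname{kl}(x,q). \tag{7}
$$
For $z\ge0$, let $Q(x,z)$ be the unique $q\in[x,1)$ with $\operatorname{kl}(x,q)=z$. The function $Q$ is continuous, and increasing in $z$. Any exponent solves
$$
I'=\operatorname{logit}Q\big(x,(k-I)_+\big)-\operatorname{logit}f,\qquad I(\mu^*)=0. \tag{8}
$$
The right-hand side is continuous, non-negative, and non-increasing in $I$. Peano's theorem gives a solution, and monotonicity in $I$ makes it unique. It cannot blow up inside $\mathcal R$, since $I'$ lies between $0$ and the value of the right-hand side at $I=0$.

We have $k(\mu^*)=0$ and
$$
k'=\operatorname{logit}x-\operatorname{logit}f+(x-f)\ell .
$$
Wherever $I>k$, Eq. (8) gives $I'=\operatorname{logit}x-\operatorname{logit}f\le k'$. Hence $I\le k$ everywhere, and (7) holds with $q=Q(x,k-I)$. In particular $q(\mu^*)=\mu^*$ and $I'(\mu^*)=0$. Integrating $I'\ge\operatorname{logit}x-\operatorname{logit}f$ gives the lower bound in (4).

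*Convexity.* The function $\Delta=k-I=\operatorname{kl}(x,q)$ is non-negative and $C^1$, with
$$
\Delta'=\operatorname{logit}x-\operatorname{logit}q+(x-f)\ell. \tag{9}
$$
On the open set $\{d>0\}$, the implicit function theorem shows that $q$ is $C^1$. Differentiating $\operatorname{kl}(x,q)$ there and comparing with (9) gives
$$
d\cdot q'=r,\qquad\text{where } r=q(1-q)(x-f)\ell\ge0. \tag{10}
$$
Let $x_1<x_2$. If $d$ has no zero in $[x_1,x_2]$, then $q(x_1)\le q(x_2)$ by (10). Otherwise let $z_1\le z_2$ be its first and last zero there. Then
$$
q(x_1)\le q(z_1)=z_1\le z_2=q(z_2)\le q(x_2).
$$
So $q$ is non-decreasing, and by (7) so is $I'$.

*Lipschitz continuity.* Let $f'$ be Lipschitz and let $x$ range over a compact subset of $\mathcal R$. Since $k'$ is locally Lipschitz and $I$ is convex, there are $C,h_0>0$ with
$$
0\le\Delta(x+h)\le\Delta(x)+h\Delta'(x)+Ch^2\qquad\text{for }|h|\le h_0 .
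$$
After enlarging $C$, we may take $h=-\Delta'(x)/(2C)$. This gives $(\Delta')^2\le4C\Delta=O(d^2)$. By (9), $(x-f)\ell=O(d)$, so $q'$ is bounded on $\{d>0\}$ by (10). Splitting at $z_1$ and $z_2$ as above shows that $q$ is Lipschitz. By (7), so is $I'$. ∎

**Proof of Lemma 5.7.** If $d(x)=0$, then $\Delta$ has a minimum at $x$, and (9) forces $\ell(x)=0$. This proves the first claim.

For the second, suppose that $d(\kappa)=0$. As $z\downarrow0$, we have $r(\kappa-z)=(\chi+o(1))z$, where
$$
\chi=\frac{|f''(\kappa-)|(\kappa-p)\kappa(1-\kappa)}{p(1-p)}>\frac14 .
$$
Just to the left of $\kappa$ we have $f'<0$, hence $d>0$, and (10) gives $(d^2/2)'=r-d$. Therefore
$$
\tfrac12\,d(\kappa-z)^2=\int_{\kappa-z}^\kappa(d-r).
$$
Let $\lambda=\limsup_{z\downarrow0}d(\kappa-z)/z$, which is at most $1$ because $q$ is non-decreasing. Dividing by $z^2/2$ gives $\lambda^2\le\lambda-\chi$. Thus $\chi\le1/4$, a contradiction. ∎

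### A.2 Short-term guarantees: Upper Bounds

**Proof of Lemma 5.2.** The event $N_{t+1}>a$ occurs exactly if $N_t>a$, or if $N_t=a$ and $Z_{t+1}=1$. Hence
$$
H(t,a)=H(t-1,a)+f(a/t)\big(H(t-1,a-1)-H(t-1,a)\big), \tag{11}
$$
which is the claim. ∎

**Proof of Lemma 5.3 and Theorem 5.1.** Fix $U\in\mathcal R$ with $U\ge\mu^*$. For $x\in[\mu^*,U]$ put $\alpha(x)=I+(1-x)I'$ and $\beta(x)=I-xI'$. Convexity gives $0\le I\le(x-\mu^*)I'$, so $\alpha\ge0\ge\beta$. Define
$$
\lambda_x(t,a)=a\,\alpha(x)+(t-a)\beta(x)=tI(x)+(a-tx)I'(x).
$$
We prove by induction on $t\ge0$ that
$$
H(t,a)\le e^{-\lambda_x(t,a)}\qquad\text{for all }-1\le a\le t+1\text{ and all }x\in[\mu^*,U]. \tag{12}
$$

*Boundary cases.* If $a=t+1$, then $H(t,a)=0$. If $a=-1$ or $t=a=0$, then $\lambda_x(t,a)\le0$. In particular, (12) holds for $t=0$.

*Induction step.* Let $t\ge1$, $0\le a\le t$, and $z=a/t$. The number $\lambda_x(t,a)/t$ is the value at $z$ of the tangent to $I$ at $x$. By convexity it is largest when $x$ is the point of $[\mu^*,U]$ nearest to $z$. It suffices to treat this $x$.

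If $z\le\mu^*$, then $\lambda_x(t,a)=0$ and there is nothing to prove. Otherwise $x\le z$, so $f(z)\le f(x)$. Lemma 5.2 and the induction hypothesis at this same $x$ give
$$
\begin{aligned}
H(t,a)&\le e^{-\lambda_x(t,a)}\big(f(z)e^{\alpha(x)}+(1-f(z))e^{\beta(x)}\big)\\
&\le e^{-\lambda_x(t,a)}\big(f(x)e^{\alpha(x)}+(1-f(x))e^{\beta(x)}\big)=e^{-\lambda_x(t,a)}.
\end{aligned}
$$
The second line uses $\alpha\ge\beta$ and (3). This proves (12). Taking $x=U=a/t$ gives Lemma 5.3.

*The theorem.* Let $a=\lfloor tU\rfloor$, so that $\mathbb P[M_t>U]=H(t-1,a)$. Since $a+1\ge tU$,
$$
\lambda_U(t-1,a)=\lambda_U(t,a+1)-\alpha(U)\ge tI(U)-\alpha(U).
$$
As $e^{\alpha(U)}=q(U)/f(U)\le1/f(U)$, we obtain $\mathbb P[M_t>U]\le e^{-tI(U)}/f(U)$. Adding the mirror image gives (5). ∎

**Remark A.1.** The induction uses only the inequality $H\le\mathcal TH$, and only where $a/t>\mu^*$. By the derivation of (11), this holds for any binary process whose conditional probability of $Z_{t+1}=1$ is at most $f(M_t)$ whenever $M_t>\mu^*$.

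**Proof of Corollary 5.4.** Part (i) follows from a union bound and two geometric series.

For (ii) it suffices to treat the upper end, with $U<1$. By Remark A.1 we may replace $f$ by the constant $\mu^*$, whose exponent is $\operatorname{kl}(x,\mu^*)$ with $q(x)=x$. Letting $x\to a/t$ in (12) and using Pinsker's inequality gives
$$
H(t,a)\le e^{-2(a-t\mu^*)^2/t}\qquad\text{for } t\mu^*\le a\le t .
$$
Let $\varepsilon=U-\mu^*$ and $t\ge4/\varepsilon$. Then $\lfloor tU\rfloor-(t-1)\mu^*\ge t\varepsilon-1\ge\frac34t\varepsilon$. Hence $H(t-1,\lfloor tU\rfloor)\le e^{-9t\varepsilon^2/8}$. ∎

### A.3 Short-term guarantees: Lower Bounds

We first record a change of measure. Let $J(x)=I(\max(x,\mu^*))$, which is convex and $C^1$. Let $\tilde q=q$ for $x\ge\mu^*$ and $\tilde q=f$ for $x<\mu^*$. In both cases $\tilde q(x)\ge x$. Given $t\ge2$ and $x=a/t$, let $\xi\sim\mathrm{Bernoulli}(\tilde q(x))$ and
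$$
x'=\frac{a-\xi}{t-1}=x-\frac{\xi-x}{t-1},\qquad D=(t-1)\big[J(x')-J(x)-J'(x)(x'-x)\big]\ge0 .
$$
Then $tJ(x)-(t-1)J(x')=J(x)+(\xi-x)J'(x)-D$. For a function of the form $g(t,a)=e^{-tJ(a/t)}\tilde g(t,a)$, Eq. (3) therefore gives
$$
(\mathcal Tg)(t,a)=e^{-tJ(x)}\;\mathbb E\big[e^{-D}\,\tilde g(t-1,a-\xi)\big], \tag{13}
$$
whenever $J$ is defined at $x$ and at both values of $x'$.

**Proof of Theorem 5.5.** Fix $U<u<u_1$ in $\mathcal R$. Let $\omega$ be the modulus of continuity of $J'$ on $(-\infty,u_1]$. Choose an integer $s_0\ge1/(u_1-u)$ with $\sum_{s\ge s_0}s^{-2}\le(u-U)^2/2$.

Start at $(t,a)$ with $t>s_0$ and $0\le a/t\le(U+u)/2$. Run the chain $(s,a)\mapsto(s-1,a-\xi)$ until $s=s_0$, or $a=-1$, or $a/s>u$. The step from time $s$ has $D\le\omega(1/(s-1))$. Put $\tilde H(s,a)=e^{sJ(a/s)}H(s,a)$. Iterating Lemma 5.2 and (13) gives
$$
\tilde H(t,a)\ge\exp\Big(-\sum_{s=s_0}^{t-1}\omega(1/s)\Big)\;\mathbb E\big[\tilde H(\text{final state})\big].
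$$

Since $\tilde q(x)\ge x$, the ratio $a/s$ is a supermartingale along the chain. Its increments have conditional variance at most $1/(4(s-1)^2)$. Kolmogorov's inequality, applied to its martingale part, shows that it exceeds $u$ with probability at most $1/2$.

At every other final state, $\tilde H\ge H\ge f(u)^{s_0}$. Indeed, $H(s,-1)=1$. For $0\le a\le us$, Lemma 5.2 gives $H(s,a)\ge f(u)H(s-1,a-1)$. As $a-1\le u(s-1)$, this can be repeated, and reaches $a=-1$ after $a+1\le s$ steps. Altogether,
$$
H(t,a)\ge\tfrac12f(u)^{s_0}\exp\Big(-tJ(a/t)-\sum_{s=s_0}^{t-1}\omega(1/s)\Big).
$$
The sum is $o(t)$. If $f'$ is Lipschitz, it is $O(\log t)$ by Lemma 4.3. Finally apply this bound at $(t-1,\lfloor tU\rfloor)$, and note that
$$
(t-1)\,I\Big(\frac{\lfloor tU\rfloor}{t-1}\Big)=tI(U)-\beta(U)-\{tU\}I'(U)+o(1). \tag{14}
$$
This proves both assertions. ∎

### A.4 Short-term guarantees: Exact Asymptotics

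We use the following scalar case of Fabian's theorem [5, Thm. 2.2].

> Let $Y_{t+1}=(1-g_t/t)Y_t+V_{t+1}/t$, with all sequences adapted. Suppose that $g_t\to g>1/2$ almost surely, for a constant $g$. Suppose that the $V_t$ are bounded martingale differences whose conditional variances tend to $\sigma^2$ almost surely. Then $\sqrt t\,Y_t$ converges in law to $\mathcal N(0,\sigma^2/(2g-1))$.

By Corollary 5.4 and Borel–Cantelli, $M_t\to\mu^*$ almost surely. So the theorem applies to $Y_t=M_t-\mu^*$, with $V_{t+1}=\frac t{t+1}(Z_{t+1}-f(M_t))$ and $g=1+c$. Thus
$$
\gamma\sqrt t\,(M_t-\mu^*)\Rightarrow\mathcal N(0,1),\qquad\text{where }\gamma=\sqrt{1+2c}\,/\sigma. \tag{15}
$$

Assume the hypotheses of Theorem 5.6. Choose $U<u<u_1$ in $\mathcal R$ such that $d>0$ on $(\mu^*,u_1]$. Write $y=x-\mu^*$, and in case (b) put $b=-f''(\mu^*)/2>0$. All $O(\cdot)$ terms below are uniform in $x\in(\mu^*,u_1]$. Derivatives of locally Lipschitz functions are understood almost everywhere.

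**Lemma A.2.** *We have $d=cy(1+O(y))$ in case (a), and $d=2by^2(1+O(y))$ in case (b). In both cases $d'$ is locally Lipschitz, and*
$$
q'=1+c+O(y),\qquad d'=O(d/y),\qquad d''=O(d/y^2).
$$

*Proof.* By Lemma 4.3, the ratio $q(1-q)/(f(1-f))$ is Lipschitz, and it equals $1$ at $\mu^*$. The function $r$ is this ratio times $-f'\cdot(x-f)$, so it is Lipschitz. By (10), $d'$ is locally Lipschitz, and
$$
d\cdot(1+d')=r,\qquad d\cdot d''=r'-d'(1+d'). \tag{16}
$$
This gives the claims away from $\mu^*$.

Near $\mu^*$ we use the following observation. Suppose that $h\to0$ as $y\downarrow0$, and that $|d\cdot h'+wh|\le Cy^j$ for some function $w\ge1$ and some $j>0$. Then $|h|\le Cy^j$, because $|h|$ decreases wherever it exceeds the increasing function $Cy^j$.

*Case (a).* Here $r=c(1+c)y+O(y^2)$. For $h=d-cy$, Eq. (16) gives $d\cdot h'=-(1+c)h+O(y^2)$, so $h=O(y^2)$. Hence $q'=r/d=1+c+O(y)$. The second identity in (16) gives $d''=O(1/y)$.

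*Case (b).* Here $r=2by^2+O(y^3)$ and $r'=4by+O(y^2)$. For $h=d-2by^2$ we get $d\cdot h'=-(1+4by)h+O(y^3)$, so $h=O(y^3)$. Hence $d'=r/d-1=O(y)$. For $h_1=d'-4by$, the second identity in (16) gives $d\cdot h_1'=-h_1+O(y^2)$. So $h_1=O(y^2)$, and substituting back gives $h_1'=O(1)$. Thus $d''=O(1)$. ∎

By (7), $I''=\ell+q'/(q(1-q))$. Lemma A.2 therefore gives
$$
I''=\gamma^2+O(y),\qquad I'''=O(1/y).
$$
It also shows that the integrand in the definition of $A$ is bounded. So $A\sim(y\,d)^{-1/2}$ as $y\downarrow0$, and $A$ is bounded below by a positive constant.

For $x=a/t\in(\mu^*,u_1]$, define
$$
\rho=ty^2,\qquad \Lambda=1+\log t+\int_x^{u_1}\frac{\mathrm dz}{d(z)},\qquad B_{j,m}(t,a)=t^{-1/2}A(x)\,\Lambda^{-j}\rho^{-m}\,e^{-tI(x)} .
$$

**Lemma A.3.** *Fix $j,m\ge0$. If $\mu^*<x\le u$ and $\rho$ exceeds a sufficiently large constant, then*
$$
\frac{\mathcal TB_{j,m}}{B_{j,m}}=1+\frac{m(1+2d/y)}t+O\Big(\frac1{t\rho}\Big).
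$$

*Proof.* Since $t\ge ty\ge\rho$, both values of $x'$ satisfy $y/2\le x'-\mu^*\le2y$ and $x'\le u_1$. Let
$$
G(t,x)=-\tfrac12\log t+\log A-j\log\Lambda-m\log\rho .
$$

*Derivative bounds.* The definition of $A$ gives
$$
2(\log A)'=-\frac{d'}d-\frac{q'}{x-f}-(q-f)\ell. \tag{17}
$$
We have $x-f\ge y$. Moreover $1/(d\cdot\Lambda)=O(1/y)$. In case (a) this holds because $\Lambda\ge1$. In case (b) it holds because the integral in $\Lambda$ is asymptotic to $1/(2by)$. With Lemma A.2, it follows that
$$
\partial_t^i\partial_x^{i'}G=O(t^{-i}y^{-i'})\qquad\text{for }1\le i+i'\le2 .
$$

*Transport identity.* Put $v=\mathbb E(\xi-x)^2=q(1-q)+d^2$. By (10), $d\cdot q'/(x-f)=q(1-q)\ell$ and $d\cdot I''=(q-f)\ell$. Multiplying (17) by $d$ gives
$$
2d\cdot(\log A)'=1-q'-q(1-q)\ell-d^2I''=1-vI'' .
$$
Since $t\,\partial_t\Lambda+d\cdot\partial_x\Lambda=0$, we obtain
$$
t\,\partial_tG+d\cdot\partial_xG=-\tfrac12vI''-m(1+2d/y). \tag{18}
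$$

*Expansion.* By (13), the ratio in the lemma equals $\mathbb E\exp(-D+G(t-1,x')-G(t,x))$. By Taylor's theorem, the argument of the exponential is
$$
-\frac{I''(x)(\xi-x)^2}{2t}-\partial_tG-\frac{\xi-x}t\,\partial_xG+O\big((ty)^{-2}\big).
$$
This is $O(1/(ty))$. So the ratio equals $1$ plus the mean of this expression, up to an error $O((ty)^{-2})$. Now use $\mathbb E(\xi-x)=d$, Eq. (18), and $(ty)^2=t\rho$. ∎

**Proof of Theorem 5.6.** Set
$$
j_0=0,\quad B=\frac{\sigma\,B_{0,0}}{\sqrt{2\pi(2+1/c)}}\quad\text{in case (a)},\qquad\qquad
j_0=\tfrac12,\quad B=\frac{\sigma\,B_{1/2,0}}{\sqrt{2\pi}}\quad\text{in case (b)}.
$$
We show that $H/B\to1$ whenever $t\to\infty$ and $a/t\to U$. In this regime $\Lambda\sim\log t$. So (6) then follows from (14) and $e^{\beta(U)}=(1-q(U))/(1-f(U))$.

For a large constant $\rho_0$, let
$$
\Omega=\{(t,a):\mu^*<a/t\le u,\ \rho\ge\rho_0\}.
$$
Let $\partial\Omega$ consist of the points outside $\Omega$ of the form $(t-1,a)$ or $(t-1,a-1)$ with $(t,a)\in\Omega$.

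*Step 1: barriers.* By Lemma A.3 there is a constant $C_0$ such that, for all large $\rho_0$ and $j\in\{j_0,j_0+1\}$,
$$
|\mathcal TB_{j,0}-B_{j,0}|\le C_0\frac{B_{j,1}}t,\qquad \mathcal TB_{j,1}-B_{j,1}\ge\frac{B_{j,1}}{2t}\qquad\text{on }\Omega .
$$
Put $C_1=2C_0+2$ and
$$
B^+=B\,(1-C_1/\rho),\qquad B^-=B\,(1+C_1/\rho),\qquad W_1=B_{j_0+1,0}\,(1-C_1/\rho).
$$
Then on $\Omega$,
$$
\mathcal TB^+\le B^+,\qquad \mathcal TB^-\ge B^-,\qquad W_1-\mathcal TW_1\ge\frac{B_{j_0+1,1}}t\ge c_1t^{-4}e^{-tI(x)}
$$
for some $c_1>0$. The last inequality uses that $A$ is bounded below, that $\rho\le t$, and that $\Lambda=O(\log t+1/y)=O(\sqrt t)$.

*Step 2: a barrier for the edge $x=u$.* Since $q(u)>u$, we can choose $\eta\in(0,u-\mu^*)$ with $q(u-\eta)\ge u+\eta$. Let
$$
W_2(t,a)=e^{-tI(x)+\eta(a-ut)} .
$$
By (13) and $D\ge0$, we have $\mathcal TW_2\le W_2\,\mathbb Ee^{\eta(u-\xi)}$ on $\Omega$.

For $x\ge u-\eta$, Hoeffding's lemma bounds this expectation by $e^{\eta(u-q(x))+\eta^2/8}\le1$. For $x<u-\eta$ we have $\mathcal TW_2\le e^{\eta-\eta^2t}e^{-tI(x)}$. By Step 1, the function $W=W_2+C_2W_1$ therefore satisfies $\mathcal TW\le W$ on $\Omega$ for every sufficiently large $C_2$.

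*Step 3: the boundary.* Fix $\varepsilon\in(0,1)$. We choose first $\rho_0$ and then $C_2$ so that
$$
(1-\varepsilon)B^--W\ \le\ H\ \le\ (1+\varepsilon)B^++W \tag{19}
$$
holds on $\partial\Omega$.

Every $(t,a)\in\partial\Omega$ satisfies $\sqrt\rho\ge\sqrt{\rho_0\,t/(t+1)}-t^{-1/2}$ and $t\ge\rho_0-1$. For large $\rho_0$ we thus have $\rho\ge2C_1$ on $\partial\Omega$, so $B^+$ and $W_1$ are positive there.

Consider the boundary points with $x\le u$. They have $\rho<\rho_0$, so $\rho\to\rho_0$ along them as $t\to\infty$. By (15),
$$
H\to1-\Phi(\gamma\sqrt{\rho_0}),
$$
where $\Phi$ is the standard normal distribution function. Along the same points, $tI(x)\to\gamma^2\rho_0/2$. In case (a), $A\sim1/(y\sqrt c)$. In case (b), $1/y$ has order $\sqrt t$, so $\Lambda\sim1/(2by)$ and $A\Lambda^{-1/2}\sim1/y$. In both cases,
$$
B\to\frac{e^{-\gamma^2\rho_0/2}}{\gamma\sqrt{2\pi\rho_0}} .
$$
As $\rho_0\to\infty$, the ratio of these two limits tends to $1$, and $C_1/\rho_0\to0$. So we can fix $\rho_0$ such that $(1-\varepsilon)B^-\le H\le(1+\varepsilon)B^+$ at all but finitely many of these points.

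Next consider the boundary points with $x>u$. There $H\le e^{-tI(x)}\le W_2$ by Lemma 5.3. Also $B^-=O(t^{-1/2})e^{-tI(x)}$, so $B^-\le W_2$ at all but finitely many of them.

Thus (19) holds on $\partial\Omega$ outside a finite set that does not depend on $C_2$. Since $W_1>0$ on that set, enlarging $C_2$ makes (19) hold there too.

*Step 4: comparison.* The operator $\mathcal T$ is linear and order-preserving, and $\mathcal TH=H$. By Steps 1 and 2, induction on $t$ extends (19) from $\partial\Omega$ to $\Omega$.

If $t\to\infty$ and $a/t\to U$, then eventually $(t,a)\in\Omega$. Moreover $B^\pm/B\to1$, $W_1/B=O(1/\log t)$, and $W_2/B\to0$ because $U<u$. So every limit point of $H/B$ lies in $[1-\varepsilon,1+\varepsilon]$. As $\varepsilon$ was arbitrary, $H/B\to1$. ∎

### A.5 Synthesis and generalizations

**Proof of Corollary 6.1.** The upper bound on $\tau^*(\delta)$ is Corollary 5.4(i). For the rest we use
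$$
\mathbb P[M_T\notin\mathcal S]\le\mathcal P_{\mathcal S}(M_{T:\infty})\le\sum_{t\ge T}\mathbb P[M_t\notin\mathcal S].
$$
By Theorems 5.1 and 5.5, the middle term is $e^{-TI_*+o(T)}$. If Theorem 5.6 applies at both ends, it is $\Theta\big((Tn_T)^{-1/2}e^{-TI_*}\big)$. It is non-increasing in $T$, so inverting these estimates gives the claims. ∎

**Proof of Theorem 7.1.** The function (2) is non-decreasing in $p$. Hence, given the history, the probability of $Z_{t+1}=1$ lies between $f_-(M_t)$ and $f_+(M_t)$. By Remark A.1, the proof of Theorem 5.1 applies with $f_+$ at the upper end and, mirrored, with $f_-$ at the lower end. Theorem 5.5, applied to the constant decision makers $p_+$ and $p_-$, shows that neither exponent can be increased. ∎
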